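# Polynomial-Size Exact Inference with Bounded Constants, If It Exists, Needs No Subtraction: A Theorem for All Explicit Nonnegative Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Junction tree, lazy and linked junction forest inference add, multiply and divide nonnegative numbers, and never subtract. We prove that all Bayesian networks have subtraction-free inference programs of polynomial size if and only if they all have programs with subtraction, of polynomial size and formal degree, with constants of at most exponential magnitude. Probabilities need not be bounded away from zero. The same condition, which is conjectured to fail, yields small subtraction-free programs for every polynomial whose nonnegative integer coefficients are computed by a small Boolean circuit. Hence a superpolynomial subtraction-free lower bound for any such family would prove the constant-free form of Valiant's conjecture. For maximization we prove an unconditional counterpart, network by network. Programs are nonuniform and act on individual table entries.

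## 1.1 Introduction

HUGIN propagation and lazy propagation [12] in Bayesian networks (BNs) are built from multiplication, marginalization and division of potentials. So is lazy inference in linked junction forests (LJFs) by Xiang and Chen [18], where division removes duplicated information from messages between agents. That work closes with the problem of comparing the costs of such methods. A more basic question lies behind it. How cheap can any method built from these operations be, and does it lose anything by never subtracting?

Without division, much is known. Exponential lower bounds hold unconditionally [9], and subtraction can give exponential savings [17]. Fomin, Grigoriev and Koshevoy [3] showed that division can also give exponential savings, so those lower bounds do not extend to it. They proved an exponential lower bound in the presence of division, but for a polynomial with negative coefficients. They asked for a natural example, and left open the status of the planar matching polynomial of [17].

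In the other direction, Hrubeš [8] removed subtraction from the computation of $(1+\sum_i z_i)^d+\varepsilon f$ for sufficiently small $\varepsilon$. Recovering $f$ still takes a subtraction. It thus remained possible that subtraction-free inference is exponential for reasons unrelated to the hardness of counting.

We prove the following results. *Condition P* says that the permanent has circuits of polynomial size and formal degree, with real constants of at most exponential magnitude.

1. Under Condition P, every polynomial whose nonnegative integer coefficients are computed by a Boolean circuit of size $s$ has a subtraction-free program of size $\mathrm{poly}(s)$ (Theorem 11). The program is exact on all positive inputs. The degree of the polynomial may be exponential.
2. All BNs have subtraction-free inference programs of polynomial size if and only if Condition P holds (Theorem 12).
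3. Unconditionally, maximization, multiplication and division simulate any Boolean circuit that finds most probable configurations for a given structure with unnormalized tables. The overhead is polynomial, and the resulting value is exact for all positive real tables (Theorem 9).

Condition P is generally conjectured to be false. The first two results say that subtraction-free inference is superpolynomial exactly when inference with subtraction and bounded constants is. They also say that no explicit nonnegative polynomial offers an easier lower bound.

The main difficulty is that inputs may lie on many widely separated scales, while a program has fixed size and cannot branch. Section 1.2 gives background, and Section 1.3 shows how to compare without subtracting. Section 1.4 treats bounded inputs, and Section 1.5 separates scales. The remaining sections combine the two.

## 1.2 Overview of Inference Programs

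### 1.2.1 Programs

**Definition 1** *A* `program` *is a sequence of steps. Each is an input, a real constant, or the sum, difference, product or quotient of two earlier steps. Division by the zero function is excluded. The* `size` *is the number of steps. A program is* `subtraction-free` *if it has no differences and no negative constants.*

On positive inputs, each step of a subtraction-free program is either always positive or always zero. For a fixed structure and fixed observations, each method named in Section 1.1 is such a program in the table entries.

**Definition 2** *In a division-free program, the* `height` *of an input is $1$, and that of a constant $a$ is $\max(1,\log_2|a|)$. A sum or difference has height one more than the larger height of its arguments. A product has the sum of their heights.* `Condition P` *states that the $n\times n$ permanent has division-free programs of size and height $\mathrm{poly}(n)$.*

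For programs of polynomial size, polynomial height amounts to polynomial formal degree and constants of magnitude $2^{\mathrm{poly}(n)}$. In particular, the collapse $\mathrm{VP}^0=\mathrm{VNP}^0$ of the constant-free Valiant classes implies Condition P.

**Definition 3** *A polynomial*
$$f(z)=\sum_{x\in\{0,\dots,D\}^N}\kappa(x)\,z_1^{x_1}\cdots z_N^{x_N}$$
*is $s$-*`explicit` *if its coefficients $\kappa(x)$ are nonnegative integers, computed in binary from the binary form of $x$ by a Boolean circuit of size $s$. Inputs and outputs count towards $s$.*

Let a BN have $N$ table entries, and let $e$ be an observation. Then $P(e)$ is a $\mathrm{poly}(N)$-explicit polynomial in the entries. Its coefficient circuit checks that $x$ selects one entry from each table, all agreeing with a single configuration that extends $e$. The same holds for each entry of any marginal of a product of tables.

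### 1.2.2 Results Used

Besides Farkas' lemma and the Chernoff bound, we use three published results.

**(F1)** The permanent of 0/1 matrices is #P-complete [16]. Moreover, take an arithmetic formula of size $t$ with constants $0,\pm1$, and sum it over all 0/1 values of some of its variables. The result is the permanent of a matrix of order $\mathrm{poly}(t)$ whose entries are variables or rationals of $\mathrm{poly}(t)$ bits [15, 2].

**(F2)** In polynomial time, a basis of an integer lattice can be reduced to a basis $a_1,\dots,a_r$ with $\|a_j\|_2^2\le 2^{i-1}\|a_i^*\|_2^2$ for $j\le i$. Here $a_i^*$ are the Gram–Schmidt vectors. Also, given $q\in\mathbb Q^r$ and rational $0<\gamma<1$, one can find in polynomial time $v\in\mathbb Z^r$ and an integer $1\le k\le2^{r^2}\gamma^{-r}$ with $\|kq-v\|_\infty\le\gamma$ [10].

**(F3)** If a system of linear equations with integer coefficients has a solution in nonnegative integers, it has one of bit length polynomial in that of the system [13].

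Let $\Psi$ be a Boolean circuit that outputs an integer. We write $E_\Psi(p)$ for its expected output when the input bits are independent and bit $i$ is $1$ with probability $p_i$. This is a multilinear polynomial in $p$.

The next proposition contains all that our constructions need from Condition P. The device in part (b) is essentially that of Hrubeš [8].

**Proposition 4** *Assume Condition P.*

*(a) All #P functions, and hence all NP search problems, have Boolean circuits of polynomial size.*

*(b) If $\Psi$ has size $s$, there is a constant $R\le2^{\mathrm{poly}(s)}$ such that both $R+E_\Psi(p)$ and $R-E_\Psi(p)$ are obtained from the $p_i$, the $1-p_i$ and nonnegative constants by $\mathrm{poly}(s)$ additions and multiplications.*

Proof:

(a) On 0/1 inputs, a program of size and height at most $t$ has values of magnitude at most $2^t$. Fixed-point arithmetic with $O(t^2)$ bits therefore determines its integer output. Now apply (F1).

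(b) Introduce summation variables for the inputs and gates of $\Psi$. Then $E_\Psi$ is a sum of the kind in (F1), so it has a program of polynomial size and height.

For each step $g$ of height $t$, we compute both $2^t+g$ and $2^t-g$. This is immediate for inputs, constants, sums and differences. For products, use
$$2(ab\pm uv)=(a+u)(b\pm v)+(a-u)(b\mp v).\tag{1}$$
□

## 1.3 Comparison Without Subtraction

We build subtraction-free programs by appending steps. A function of the inputs is *available* once some step computes it.

We write $u\preceq v$ if $v-u$ is available. The functions $u$ and $v$ need not be available themselves. We write $|u|\preceq v$ if both $u\preceq v$ and $-u\preceq v$. Every such inequality below is an instruction to append steps.

Each of the following rules costs $O(1)$ steps.

- Inequalities can be added, chained, and multiplied by an available function.
- If $u\preceq v$, with both positive and available, then $1/v\preceq1/u$.
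- If $|u|\preceq a$ and $|v|\preceq b$, then $|uv|\preceq ab$, by (1).

A *coin* is a function $u$ with $0\preceq u\preceq1$, and we write $\bar u=1-u$. A product of coins is a coin, because $1-uv=\bar u+u\bar v$.

For positive available $u$ and $v$, put
$$u\parallel v=\frac{uv}{u+v}=\frac1{1/u+1/v}.$$
This is monotone in each argument with respect to $\preceq$. It satisfies $u\parallel v\preceq u$ and $u\parallel v\preceq v$.

The following algorithm removes from two numbers nearly all that they have in common.

**Algorithm 1 (Split)** *Given positive available $u,v$ and a constant $0<\eta\le1/2$, set $(m,u',v')=(0,u,v)$. Repeat the following update $\lceil2\log_2(1/\eta)\rceil$ times:*
$$(m,u',v')\leftarrow\Big(m+(u'\parallel v'),\ \frac{u'^2}{u'+v'},\ \frac{v'^2}{u'+v'}\Big).$$

**Proposition 5** *With $O(\log(1/\eta))$ steps, Split yields positive available $m,u',v'$ such that*
$$u=m+u',\qquad v=m+v',\qquad u'\parallel v'\preceq\eta\,(u\parallel v).$$

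Proof:

Each update preserves the two equations and multiplies $u'\parallel v'$ by $u'v'/(u'^2+v'^2)$. This factor is $\preceq1/\sqrt2$, because
$$u'^2-\sqrt2\,u'v'+v'^2=\frac{u'^4+v'^4}{u'^2+\sqrt2\,u'v'+v'^2}.$$
□

## 1.4 Bounded Inputs

This section makes $E_\Psi(p)+\delta$ available for an exponentially small constant $\delta$. We round $p$ to binary numerals and compute the binary digits of the answer. Digits have served to certify nonnegativity in proof complexity [1].

Rounding is discontinuous, while programs are continuous. We therefore keep several roundings, each with a weight that is tiny wherever its digits are unreliable.

### 1.4.1 Coins as Bits

For a list $b$ of coins and a Boolean string $\xi$, put $b^\xi=\prod_i b_i^{\xi_i}\bar b_i^{1-\xi_i}$.

Consider a Boolean gate with at most three input wires, all distinct. We apply it to coins $b$ by summing $b^\xi$ over the strings it accepts. The result $o$ is a coin, since $\bar o$ is the sum over the rejected strings. If $\xi$ and $\xi'$ differ at position $i$, then $b^\xi b^{\xi'}\preceq b_i\bar b_i$. Hence
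$$o\bar o\preceq16\sum_i b_i\bar b_i,\qquad b^\xi o_\xi\preceq8\sum_i b_i\bar b_i.\tag{2}$$
Here $o_\xi$ is the wrong output for $\xi$: it is $\bar o$ if the gate accepts $\xi$, and $o$ otherwise.

All calls of Split in this section use one value $\eta$, which is chosen last. A function is *negligible* if it is $\preceq C\eta$ for a constant $C$ independent of $\eta$. A positive available weight $w$ *carries* a list $b$ if every $wb_i\bar b_i$ is negligible. We use three rules.

**(C1)** If $w$ carries the inputs of a gate, it carries the output, by (2).

**(C2)** If $w$ carries $b$ and $w'\preceq2w+2\eta$, then the weight $w'$ carries $b$.

**(C3)** Suppose that $u$ carries $b$, that $v$ carries a list $b'$ of equal length, and that $u\parallel v$ is negligible. Then $u+v$ carries the *merged* list $b''=(ub+vb')/(u+v)$. Indeed, expansion gives
$$(u+v)\,b_i''\bar b_i''\preceq ub_i\bar b_i+vb_i'\bar b_i'+2(u\parallel v).$$

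Each rule multiplies $C\ge1$ by at most an absolute constant. After $t$ uses, $C\le2^{O(t)}$.

### 1.4.2 Rounding

A *numeral* of precision $\ell$ is a list of coins $b_1,\dots,b_\ell,b_*$. Its value is
$$\sum_{j=1}^\ell2^{-j}b_j+2^{-\ell}b_*.$$
The coefficients sum to one. Hence the value is a coin, and every Boolean numeral has its value in $[0,1]$. We use the same letter for a numeral and its value.

Repeating $b_*$ raises the precision by one and keeps the value.

Two numerals of precision $\ell$ can be averaged into one of precision $\ell+1$. Use a ripple-carry adder with one starred digit as the incoming carry, and keep the other as the new starred digit. The value is exactly the average, even for non-Boolean coins. The reason is that the full-adder identity $x+y+z=\mathit{sum}+2\,\mathit{carry}$ is multilinear.

**Algorithm 2 (RoundCoin)** *Let $p$ be a coin with $p,\bar p$ positive. Set $w=p$, and take numerals $A=1$ and $B=0$ of precision $0$. Repeat the following $\ell$ times:*

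*(1) Split $w,\bar w$ into $w=m+u$ and $\bar w=m+v$.*

*(2) Merge $A$ and $B$ with weights $u$ and $v$, and raise the precision by one, giving $A'$. Let $B'=(A+B)/2$.*

*(3) Replace $(w,\bar w,A,B)$ by $(u+v,\,2m,\,A',\,B')$.*

The next algorithm adds a coordinate while adding only one weight.

**Algorithm 3 (JoinCoin)** *Let weights $u_1,\dots,u_r$ with sum $1$ carry lists $\Lambda_1,\dots,\Lambda_r$. Let $(w,\bar w,A,B)$ come from RoundCoin, and set $\rho_0=w$.*

*(1) For $j=1,\dots,r$, split $u_j,\rho_{j-1}$ into $u_j=m_j+v_j$ and $\rho_{j-1}=m_j+\rho_j$.*

*(2) Attach the list $(\Lambda_j,A)$ to $m_j$ and the list $(\Lambda_j,B)$ to $v_j$.*

*(3) For each $j<r$, merge the lists attached to $v_j$ and $m_{j+1}$. Return the weights $m_1,\ v_1+m_2,\ \dots,\ v_{r-1}+m_r,\ v_r$ with their lists.*

**Proposition 6** *Let $p_1,\dots,p_n$ be coins with all $p_i,\bar p_i$ positive. With $\mathrm{poly}(n,\ell,\log(1/\eta))$ steps, one obtains $n+1$ weights with sum $1$. Each carries a list of numerals $q_1,\dots,q_n$ of precision $\ell$ with $|q_i-p_i|\preceq2^{-\ell}$. The constant $C$ is at most $2^{\mathrm{poly}(n,\ell)}$.*

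Proof:

First, consider RoundCoin. Each repetition preserves $w+\bar w=1$ and $p=wA+\bar wB$. It also preserves the property that $w$ carries $A$ and $\bar w$ carries $B$. For $A'$ this follows from (C2) and (C3), since $u\preceq w$, $v\preceq\bar w$ and $u\parallel v\preceq\eta$. For $B'$ it follows from (C2) and (C1), since $m\preceq w$ and $m\preceq\bar w$. Moreover,
$$A'-B'=\frac{u-v}{u+v}\cdot\frac{A-B}2.$$
At the end, therefore, $|A-B|\preceq2^{-\ell}$. Hence $|A-p|\preceq2^{-\ell}$ and $|B-p|\preceq2^{-\ell}$.

Next, consider JoinCoin. Since $m_j\preceq u_j$ and $m_j\preceq w$, the weight $m_j$ carries its list. We also have $v_j\parallel\rho_j\preceq\eta$ and
$$v_j-\rho_j=u_j+\sum_{i<j}m_i-w\preceq\bar w.$$
It follows that
$$v_j=(v_j-\rho_j)\frac{v_j}{v_j+\rho_j}+2(v_j\parallel\rho_j)\preceq\bar w+2\eta.$$
As $v_j\preceq u_j$ too, $v_j$ carries its list.

Finally, $m_{j+1}\preceq\rho_j$ gives $v_j\parallel m_{j+1}\preceq\eta$, so (C3) applies in step (3). The total weight is unchanged. Merging forms convex combinations with available coefficients, and so preserves $|q_i-p_i|\preceq2^{-\ell}$.

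Start from the weight $1$ with the empty list, and join $p_1,\dots,p_n$ in turn. The result follows. □

### 1.4.3 Expectations

The following proposition is the aim of this section. Grouping strings by their first violated gate follows Grochow and Pitassi [6].

**Proposition 7** *Assume Condition P. Let $\Psi$ have size $s$ and nonnegative outputs. Let $p_1,\dots,p_n$ be as in Proposition 6, and let $0<\delta\le1/2$. Then $E_\Psi(p)+\delta$ can be made available with $\mathrm{poly}(s,\log(1/\delta))$ steps.*

Proof:

Write $F=E_\Psi$, and take $R$ from Proposition 4. Choose the least $\ell\ge1$ with $2nR2^{-\ell}\le\delta/2$, and apply Proposition 6. Fix one resulting weight $w$, with numerals $q$ whose digits form the list $b$.

First, we compare $F(p)$ with $F(q)$. By multilinearity,
$$F(p)-F(q)=\sum_i(p_i-q_i)\big[F(q_{<i},1,p_{>i})-F(q_{<i},0,p_{>i})\big].$$
Proposition 4(b) gives $|F(p)-F(q)|\preceq\delta/2$.

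Next, we compare $F(q)$ with an available function. For a Boolean string $\xi$ in place of $b$, let $q(\xi)\in[0,1]^n$ be the values it encodes. Then $2^{n\ell}F(q(\xi))$ is a #P function of $\Psi$ and $\xi$. By Proposition 4(a), a Boolean circuit $\Theta$ of polynomial size computes its binary digits.

Apply the gates of $\Theta$ to the coins $b$. Let $b^+$ consist of $b$ and all gate outputs. By (C1), $w$ carries $b^+$. Let $Y$ be $2^{-n\ell}$ times the binary value of the output coins. Then $Y$ is available.

Draw independent bits $\xi^+$ with probabilities $b^+$. Let $\xi$ be the bits in the input positions, and let $Y(\xi^+)$ be the value in the output positions, scaled as above. By multilinearity,
$$F(q)-Y=\mathbb E[\Delta],\qquad\text{where }\Delta=F(q(\xi))-Y(\xi^+).$$
Now $\Delta=0$ unless $\xi^+$ violates a gate of $\Theta$. Group the strings by their first violated gate and by the input bits of that gate. This writes $\mathbb E[\Delta]$ as a sum of polynomially many products of two factors:

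- the probability of one wrong configuration of one gate;
- the expectation, given that configuration, of $\Delta$ times the indicator that no earlier gate is violated.

By (2), the first factor is negligible after multiplication by $w$. The second is $2^{-n\ell}E_{\Psi'}$ at the remaining coins, for a circuit $\Psi'$ of polynomial size. Proposition 4(b) bounds it on both sides by a constant independent of $\eta$. Hence
$$|w\,(F(q)-Y)|\preceq C'\eta,\qquad C'\le2^{\mathrm{poly}(s,\ell)}.$$

Combining the two comparisons gives $wF(p)\succeq-w\delta/2-C'\eta$. Sum over the $n+1$ weights, and choose $\eta=\delta/(2(n+1)C')$. We obtain $F(p)\succeq-\delta$. □

## 1.5 Separating Scales

The constant $\delta$ cannot simply be ignored, because a polynomial can be arbitrarily small on positive inputs. We need to divide by its largest monomial and to write every remaining ratio as a product of coins. We first solve this problem for logarithms. Condition P is not used in this section.

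A *max-program* has steps that are inputs, zero, or the sum, difference or maximum of two earlier steps. Minima and absolute values cost $O(1)$ steps. Multiplication by a fixed integer costs a number of steps linear in its bit length.

For nonempty $X\subseteq\{0,\dots,D\}^N$ with $D\ge1$, put
$$h(c)=\max_{x\in X}\langle x,c\rangle.$$
Call $c\in\mathbb R^N$ *generic* if its coordinates are linearly independent over $\mathbb Q$. A generic $c$ has a unique maximizer $x^*$.

An *optimizer* for $X$ is a Boolean circuit that returns a maximizer for every integer vector with entries of at most $\lambda$ bits. Here $\lambda$ is a sufficiently large fixed polynomial in $N$ and $\log 2D$.

### 1.5.1 One Scale at a Time

The following procedure adapts the decomposition of Frank and Tardos [5]. A related procedure for real machines that may branch appears in [4].

Call $a\in\mathbb Z^N$ *short* if $\|a\|_2\le ND$. Differences of points of $X$ are short. Set
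$$H=(2^NND)^N,\qquad\gamma=\frac1{4NH},\qquad k_0=2^{N^2}\gamma^{-N},\qquad\theta=\frac1{20NHk_0}.$$

The procedure maintains the following data.

- A lattice $L\subseteq\mathbb Z^N$ with a basis $a_1,\dots,a_r$ of lengths at most $2^NND$, and the numbers $y_j=\langle a_j,c\rangle$.
- A set $X'\subseteq X$ containing $x^*$, all of whose differences lie in $L$.
- A point $x'\in X'$ and the number $\langle x',c\rangle$.

Initially $L=\mathbb Z^N$ with the unit basis, $X'=X$, and $x'$ is a fixed point of $X$. Write $\alpha(a)$ for the coordinates of $a\in L$ in the current basis. By Cramer's rule and Hadamard's inequality, $\|\alpha(a)\|_\infty\le H$ whenever $\|a\|_2\le2^NND$.

**Algorithm 4 (PeelScale)** *While $L\ne\{0\}$, put $S=\|y\|_\infty$ and do the following:*

*(1) Read a rational vector $q$ with $\|q-y/S\|_\infty\le\zeta$, where $\zeta$ is fixed below.*

*(2) By (F2), find an integer $1\le k\le k_0$ and $v\in\mathbb Z^r$ with $\|kq-v\|_\infty\le\gamma$.*

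*(3) Set $\tau=\|q\|_\infty$. While some $q_j$ is at distance more than $\theta$ from the nearest integer multiple $k_j\tau$, replace $\tau$ by that distance. Keep track of an integer vector $\beta$ with $\tau=\langle\beta,q\rangle$. With the final $\tau$ and $k_j$, let $k_*=\lceil4NH\theta/\tau\rceil$ and compute*
$$t=\langle\beta,y\rangle,\qquad\rho_j=y_j-k_jt,\qquad t'=k_*t-H\sum_j|\rho_j|.$$

*(4) Restrict $X'$ to the points $x$ that maximize $\langle\alpha(x-x'),v\rangle$. Find one such point $x''$. Add $\langle\alpha(x''-x'),y\rangle$ to $\langle x',c\rangle$, and replace $x'$ by $x''$.*

*(5) By (F2), reduce a basis of $\{a\in L:\langle\alpha(a),v\rangle=0\}$. Drop the last basis vector for as long as its Gram–Schmidt length exceeds $ND$. The remaining vectors are the new basis. Compute the new $y$ as an integer combination of the old.*

Step (3) does not affect the answer. It supplies the numbers from which the gaps $h(c)-\langle x,c\rangle$ are assembled.

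**Proposition 8** *For a suitable $\zeta=2^{-\mathrm{poly}(N,\log2D)}$ and every generic $c$, PeelScale ends within $N$ rounds with $\langle x',c\rangle=h(c)$. For each $x\in X$, the gap $h(c)-\langle x,c\rangle$ is a nonnegative integer combination of the numbers $|t|,|t'|,|\rho_j|$ of one round.*

Proof:

Each replacement in step (3) at least halves $\tau$ and leaves $\tau>\theta$. There are thus at most $\log_2(2/\theta)$ replacements, with multipliers $|k_j|\le2/\theta+1$. Hence $\|\beta\|_1\le2^{\mathrm{poly}(N,\log2D)}$, with a bound independent of $\zeta$. We can therefore choose $\zeta\le\gamma/k_0$, of the stated size, so that
$$\tau/2\le t/S\le2\tau,\qquad|\rho_j|\le2\theta S.\tag{3}$$

In step (2), we have $\|ky/S-v\|_\infty\le2\gamma<1$. Thus $v\ne0$, and the rank of $L$ falls in every round. For short $a\in L$,
$$\big|k\langle a,c\rangle/S-\langle\alpha(a),v\rangle\big|\le1/2.$$
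If the integer $\langle\alpha(a),v\rangle$ is nonzero, then $\langle a,c\rangle$ has the same sign and
$$|\langle a,c\rangle|\ge S/(2k_0)=10NH\theta S.\tag{4}$$
In particular, step (4) keeps $x^*$.

A lattice vector that uses the last basis vector is at least as long as the last Gram–Schmidt vector. Hence step (5) keeps every short $a\in L$ with $\langle\alpha(a),v\rangle=0$. These include all differences of the new $X'$. By (F2), the new basis has the required lengths. All invariants are preserved, and at the end $X'=\{x^*\}$.

Now let $x\ne x^*$ and $a=x^*-x$. Consider the last round that begins with $a\in L$. There $\langle\alpha(a),v\rangle\ne0$, so (4) applies, and $\langle a,c\rangle>0$. Put $\alpha=\alpha(a)$ and $k'=\sum_j\alpha_jk_j$. By (3) and (4),
$$k't=\langle a,c\rangle-\sum_j\alpha_j\rho_j\ge8NH\theta S.$$
So $k'\ge4NH\theta/\tau$, and the integer $k'$ is at least $k_*$. Also $t'\ge0$ by (3). The required combination is
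$$\langle a,c\rangle=(k'-k_*)\,t+t'+\sum_j\big(H+\alpha_j\operatorname{sgn}\rho_j\big)|\rho_j|.$$
□

### 1.5.2 Removing the Branches

The following theorem turns PeelScale into a max-program. Shifted copies and medians were used to repair threshold errors in neural approximation [11]. Here they give an exact result.

**Theorem 9** *Suppose that $X$ has an optimizer of size $s$. Then a max-program of size $\mathrm{poly}(N,\log2D,s)$ computes $h(c)$ for all $c\in\mathbb R^N$. Moreover, for generic $c$ and every $x\in X$, the gap $h(c)-\langle x,c\rangle$ is a nonnegative integer combination of the absolute values of its steps.*

Proof:

First, consider the discrete work of PeelScale. On $L$, the map $a\mapsto\langle\alpha(a),v\rangle$ is the inner product with a rational vector of polynomial bit length. So $X'$ is the set of lexicographic maximizers of at most $N$ such vectors. Clearing denominators and using geometrically decreasing weights turns these into one call of the optimizer. All other discrete work takes polynomial time. Thus a Boolean circuit of polynomial size computes the integers used in a round from the vectors $q$ read so far.

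We run $N$ rounds and pad $y$ with zeros. During a round, a bit is stored as a number $b\in\{0,S\}$. Conjunction is minimum, and negation is $S-b$. The product of the bit with $y_j$ is $\max(-b,\min(y_j,b))$. Doubling and adding then give any integer combination of the $y_j$ with stored coefficients.

The next scale satisfies $S'\le NHS$, so a bit passes to the next round as $\min(S',NHb)$. Once $L=\{0\}$, we have $S=0$, and later rounds add nothing.

Next, consider step (1). Fix powers of two $R\ge3N^2$ and $\Gamma\ge R/\zeta$, each as small as possible. For each reading of a coordinate, choose $\sigma\in\{0,\dots,R-1\}$ uniformly and independently, and form
$$u=\Gamma(y_j+S)+\sigma S.$$
If $m=\lfloor u/(RS)\rfloor$, then $q_j=mR/\Gamma-1$ is within $\zeta$ of $y_j/S$.

We find the digits of $m$ by binary search. Each test asks whether $g=u-iRS$ is nonnegative, where $iS$ is a fixed integer combination of $S$ and the digits already stored. We store the answer as $\min(S,\max(0,g))$. This is correct unless $0\le g<S$, which forces $R$ to divide $\lfloor u/S\rfloor$. Only one value of $\sigma$ has that effect.

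There are at most $N^2$ readings. Hence, for each generic $c$, the random max-program executes PeelScale correctly with probability at least $2/3$.

Finally, we remove the randomness. Consider all choices of the shifts and all ways to resolve the maxima. Collect the resulting nonzero linear forms of all steps and of all differences of steps. Add the forms $\langle x-\tilde x,c\rangle$ for distinct $x,\tilde x\in X$. Their zero sets cut $\mathbb R^N$ into $2^{\mathrm{poly}(N,\log2D,s)}$ open chambers. On each chamber, $h$, every step, and the absolute value of every step are integer linear forms.

Pick a generic point in each chamber. By the Chernoff and union bounds, there is a polynomially long list of choices of shifts such that, at each picked point, a majority succeed.

Integer linear forms that agree at a generic point are equal. So the conclusions of Proposition 8 for a successful choice extend from the picked point to its chamber. Run all listed choices, and take the median of their outputs by a sorting network. The median equals $h$ on every chamber, and hence everywhere by continuity. Every generic point lies in a chamber, which gives the second claim. □

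For a BN with observation $e$, let $X$ consist of the exponent vectors of $P(e)$, and let $c$ hold the logarithms of the table entries. Exponentiating Theorem 9 gives the probability of the most probable configuration by maximization, multiplication and division.

Small max-programs were known for particular problems, such as optimal spanning trees [3] and maximum flows [7]. Theorem 9 covers every 0/1 linear optimization problem that is solvable in polynomial time for arbitrary integer weights, including weighted matching.

## 1.6 Soundness of Subtraction Removal

We put the max-program of Theorem 9 in a normal form, using $\max(a,b)=a+\max(b-a,0)$. It becomes a sequence
$$w_i=\max(g_i,0),\qquad i=1,\dots,T,$$
where $g_i$ is an integer linear form in $c,w_1,\dots,w_{i-1}$. The output is an integer linear form $\mu$ in $c$ and $w$. All coefficients have polynomial bit length. We add entries so that every original step occurs as some $g_i$. We write $w(c)$ for the values computed from $c$.

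Now treat $c_1,\dots,c_N,w_1,\dots,w_T$ as independent symbols. The *slacks* are the forms
$$d_{i,0}=w_i,\qquad d_{i,1}=w_i-g_i.$$
At $(c,w(c))$, both are nonnegative, at least one is zero, and their sum is $|g_i|$.

Let $\mathcal S$ be the set of nonnegative integer combinations of slacks. For a *pattern* $\pi\in\{0,1\}^T$, put $d_\pi=\sum_id_{i,\pi_i}$.

The next proposition turns the numerical identities of Theorem 9 into formal ones. It covers every pattern, including those that no generic input produces.

**Proposition 10** *There is a power of two $K$, of polynomial bit length, with the following property. For every pattern $\pi$, there is $x_\pi\in X$ such that*
$$Kd_\pi+\mu-\langle x,c\rangle\in\mathcal S\quad\text{for all }x\in X,\qquad Kd_\pi-\mu+\langle x_\pi,c\rangle\in\mathcal S.\tag{5}$$
*The coefficients of these combinations can be taken of polynomial bit length.*

Proof:

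Let $\mathcal S_\pi$ be the set of forms $g$ such that $kd_\pi+g\in\mathcal S$ for some integer $k\ge0$. It contains $\mathcal S$ and is closed under addition.

Let $Q$ be the cone on which all slacks are nonnegative and $d_\pi\le0$. It contains the origin, and each of its points has the form $(c,w(c))$. Take a point $(c^0,w(c^0))$ in its relative interior. Let $J$ be the set of slacks that vanish there. These slacks vanish on all of $Q$.

First, we show that $-d\in\mathcal S_\pi$ for each $d\in J$. By Farkas' lemma, there is a rational $k\ge0$ such that $kd_\pi-d$ is a nonnegative rational combination of slacks. For a common denominator $m\ge1$,
$$mk\,d_\pi-d=m(kd_\pi-d)+(m-1)d\in\mathcal S.$$

Next, take a generic $c^1$ so close to $c^0$ that every slack vanishing at $(c^1,w(c^1))$ lies in $J$. For each $i$, choose a slack $d_i'\in\{d_{i,0},d_{i,1}\}$ that vanishes there.

By triangularity, $c_1,\dots,c_N,d_1',\dots,d_T'$ is a basis over $\mathbb Z$ for the integer forms. Since $c^1$ is generic, an integer form that vanishes at $(c^1,w(c^1))$ is an integer combination of the $d_i'$. It therefore lies in $\mathcal S_\pi$. Consequently, $\mathcal S_\pi$ contains every integer form whose value at this point equals that of a member of $\mathcal S$.

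By Theorem 9, this applies to $\mu-\langle x,c\rangle$ for every $x\in X$. Let $x_\pi$ be the maximizer at $c^1$. Then it also applies to $\langle x_\pi,c\rangle-\mu$, whose value is zero.

Each membership is a system of linear equations in $k$ and the coefficients of the slacks. By (F3), it has a nonnegative integer solution of polynomial bit length. Since $d_\pi\in\mathcal S$, each $k$ can be raised to a common power of two $K$. □

We now prove the main theorem. Its proof sums over all patterns, so the program never has to determine the right one.

**Theorem 11** *Assume Condition P. Then every $s$-explicit polynomial $f$ has a subtraction-free program of size $\mathrm{poly}(s)$.*

Proof:

Let $X=\{x:\kappa(x)>0\}$, which we may assume nonempty. By Proposition 4(a), $X$ has an optimizer of polynomial size. Apply Theorem 9 and Proposition 10, and set $\eta=1/(8K^2)$.

First, we translate the max-program. We define a map $\varphi$ from integer forms to positive functions of $z$, with $\varphi(g+g')=\varphi(g)\varphi(g')$. Put $\varphi(c_j)=z_j$. For $i=1,\dots,T$, compute $G_i=\varphi(g_i)$ by repeated squaring, multiplication and division. Apply Split to $G_i$ and $1$, obtaining
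$$G_i=m_i+u_i,\qquad1=m_i+v_i,\qquad u_i\parallel v_i\preceq\eta.$$
Define $\varphi(w_i)=W_i=m_i+u_i+v_i$.

Put $A_{i,j}=\varphi(-d_{i,j})$. Then $A_{i,0}=1/W_i$ and $A_{i,1}=G_i/W_i$. These are coins, with positive complements $u_i/W_i$ and $v_i/W_i$. Since $u_i+v_i\preceq W_i$ and $1\preceq W_i$,
$$\bar A_{i,0}\bar A_{i,1}=(u_i\parallel v_i)\,\frac{u_i+v_i}{W_i^2}\preceq\eta.\tag{6}$$

Second, we compute $M=\varphi(\mu)$ and, for $k=K$ and $k=2K$, the product
$$\Omega_k=\prod_{i=1}^T\big(A_{i,0}^k+A_{i,1}^k\big)=\sum_\pi\varphi(-kd_\pi).$$
Every coin $a$ satisfies $1-a^2\preceq2(1-a)$, the difference being $\bar a^2$. Repeating this gives $1-a^{2K}\preceq2K\bar a$ with $O(\log 2K)$ steps. Any two coins satisfy $a+a'=1+aa'-\bar a\bar a'$. By (6), each factor of $\Omega_{2K}$ is therefore $\succeq1-4K^2\eta=1/2$. Hence
$$\Omega_{2K}\succeq2^{-T}.\tag{7}$$

Third, we expand $f$. For a given $\pi$, finding $x_\pi\in X$ together with the second combination in (5) is an NP search problem. So is finding the first combination for given $\pi$ and $x\in X$. By Proposition 4(a), we may fix all these choices to be the outputs of Boolean circuits of polynomial size. Put
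$$U_{\pi,x}=\varphi\big(-Kd_\pi-\mu+\langle x,c\rangle\big),\qquad V_\pi=\varphi\big(-Kd_\pi+\mu-\langle x_\pi,c\rangle\big).$$
Then $U_{\pi,x}=\varphi(-Kd_\pi)\,z^x/M$ and $U_{\pi,x_\pi}V_\pi=\varphi(-2Kd_\pi)$. Therefore
$$\frac{\Omega_K\,f}{M}=\Omega_{2K}+\sum_\pi\Big[\sum_{x\in X}\kappa(x)U_{\pi,x}-U_{\pi,x_\pi}V_\pi\Big].\tag{8}$$

Fourth, we identify the sum in (8) as an expectation. By (5), each $U_{\pi,x}$ and each $V_\pi$ is a product of distinct members of one polynomially long list of coins $A_{i,j}^{2^k}$. The binary digits of the coefficients select the members.

Define a Boolean circuit $\Psi$ with three blocks of independent random inputs. The first block consists of $r$ fair bits that encode a pair $(\pi,x)$. Each of the other two blocks has one bit for every coin in the list.

If the first block does not encode a pair with $x\in X$, the output is $0$. Otherwise, let $u$ be the conjunction of the bits of the second block selected by $U_{\pi,x}$. Let $v$ be the conjunction of the bits of the third block selected by $V_\pi$. The output is
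$$\kappa(x)\,u-[x=x_\pi]\,uv.$$
This is nonnegative, because $\kappa(x)\ge1$. The circuit has polynomial size, and the sum in (8) equals $2^rE_\Psi$.

Finally, apply Proposition 7 with $\delta=2^{-T-r}$. By (8),
$$f=\frac M{\Omega_K}\Big[\big(\Omega_{2K}-2^{-T}\big)+2^r\big(E_\Psi+\delta\big)\Big].$$
The first term in brackets is available by (7), and the second by Proposition 7. Hence $f$ is available after $\mathrm{poly}(s)$ steps. □

## 1.7 Observations, Zeros and Agents

Zero entries can be handled by a standard device. Replace each zero input by a symbol $\varepsilon$. For each nonzero step, keep only its leading term $a\varepsilon^k$ as $\varepsilon\to0$.

Leading terms multiply and divide. In a sum, the lower order is kept, and terms of equal order add, since nothing can cancel. This evaluates the limit of the output exactly. For a fixed set of zero inputs, the orders are fixed, and the leading coefficients form a subtraction-free program of no greater size.

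The following theorem answers the question of Section 1.1. In it, $N$ is the number of table entries.

**Theorem 12** *The following are equivalent.*

*(i) Condition P holds.*

*(ii) For every BN structure and observation $e$, the polynomial $P(e)$ has a division-free program of size and height $\mathrm{poly}(N)$.*

*(iii) For every BN structure, observation and query variable, a subtraction-free program of size $\mathrm{poly}(N)$ computes the posterior from all positive probability tables.*

*(iv) Every $s$-explicit polynomial has a subtraction-free program of size $\mathrm{poly}(s)$.*

Proof:

Theorem 11 gives (i)⇒(iv). A posterior is a quotient of explicit polynomials, which gives (iv)⇒(iii). Encoding configurations by indicator bits writes $P(e)$ as a sum of the kind in (F1), which gives (i)⇒(ii).

For the converses, take a BN with $n$ roots, each having $n$ states. Give each pair of roots a binary child, observed at $1$. Let the likelihood of this observation be $1/2$ if the two roots differ and $0$ if they agree. With root tables $z_{ij}$,
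$$P(e)=2^{-\binom n2}\operatorname{per}(z).$$
This gives (ii)⇒(i).

Now assume (iii). By the chain rule, $P(e)$ is a product of $\binom n2$ posteriors. Use the root tables $z_{ij}/\sum_kz_{ik}$, and replace each row containing a zero by $(\varepsilon,1)/(1+\varepsilon)$. Take leading terms, and multiply by the row sums and by $2^{\binom n2}$. The result is a subtraction-free program of polynomial size for the permanent. We discard its zero steps.

We remove its divisions by Strassen's method [14], with a normalization that bounds the constants. For each step $g$, consider the power series
$$\hat g(u)=g(\mathbf 1+u)/g(\mathbf 1),$$
whose constant term is $1$. Products and quotients of steps become products and quotients of series. A sum becomes a convex combination with constant coefficients.

The homogeneous parts of degrees $1,\dots,n$ are computed by convolution. For a quotient $\hat g=\hat a/\hat b$, use
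$$\hat g_k=\hat a_k-\hat b_k-\sum_{0<i<k}\hat b_i\,\hat g_{k-i}.$$
The new program has polynomial size. Apart from forming $u=z-\mathbf 1$, it uses constants only as multipliers in $[0,1]$. By induction, a step of degree $k\ge1$ and depth $t$ has height at most $2kt$.

For the output step $g$, we have $\operatorname{per}(z)=n!\,(1+\hat g_1+\dots+\hat g_n)$. This proves (i). □

The next corollary applies the result inside each agent. The messages are those of [18], so nothing further is disclosed.

**Corollary 13** *Assume Condition P. Consider a multiply sectioned BN with positive tables, compiled into an LJF, with fixed observations. Each agent can compute its linkage messages and the posteriors of its variables by subtraction-free programs. Their size is polynomial in the total size of its probability tables and linkage tables, whatever the size of its clusters.*

Proof:

Multiply the factors of each incoming linkage message into one table. By the proof of Proposition 6 in [18], an outgoing linkage message is a marginal, or a quotient of two marginals, of a product of the agent's tables and incoming messages. By Theorems 7 and 9 there, each posterior is such a quotient as well. Every entry of these marginals is explicit, so Theorem 11 applies. □

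The last corollary is the contrapositive of Theorem 11, and holds without assumptions.

**Corollary 14** *If some family of $\mathrm{poly}(n)$-explicit polynomials has no subtraction-free programs of polynomial size, then Condition P fails. In particular, $\mathrm{VP}^0\ne\mathrm{VNP}^0$.*

This covers the evidence polynomials of any family of BNs, and the generating functions of cliques, cuts and Hamiltonian cycles. It also covers polynomials already known to be easy with subtraction. One of them is the planar matching polynomial left open in [3, Example 1.3].

## 1.8 Remarks

We showed that multiplication, addition and division suffice for polynomial-size exact inference in all BNs, if programs with subtraction of polynomial size and height do. Divisions can be postponed by carrying numerators and denominators. Thus statement (iii) of Theorem 12 is also equivalent to computing, with polynomially many additions and multiplications, a table *proportional* to the posterior. The factor of proportionality may depend on the tables. The classical bounds [9] concern the case where that factor is prescribed. Once it is free, a superpolynomial lower bound is equivalent to the failure of Condition P.

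The results have three limits.

1. The programs are nonuniform, act on single entries, and have large polynomial overhead. They are not proposed as a practical propagation scheme.
2. Theorem 12 concerns the class of all BNs. Unlike Theorem 9, it does not compare the two costs for one fixed structure.
3. Programs with subtraction whose constants have doubly exponential magnitude are not covered.

Whether the last two restrictions can be removed is left open.
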